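# Separating membrane memory from input memory in nonlinear fractional neuronal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Caputo equation $D^\alpha V=F(V)+\eta$ with a latent Gaussian input $\eta$ of Ornstein–Uhlenbeck type. The input spectrum is unknown, except that it is comparable to $|\omega|^{-1-2H}$ at high frequencies for some unknown $H\in(0,1)$. One path of $V$ is recorded on a bounded window that excludes the initial time. For smooth $F$ with bounded derivatives that is affine on no interval, we find two sharp thresholds. The order $\alpha$, and $F''$ on the visited voltages, are identifiable exactly when $\alpha\le1/2$. The leak coefficient is identifiable exactly when $\alpha\le1/4$. For affine $F$, neither the order nor the leak is identifiable. When $\alpha<1/2<H+\alpha$, we also construct estimators from $n$ samples per unit time, corrupted by Gaussian errors of known variance. Up to arbitrarily small powers of $n$, their rates are $n^{-(1-2\alpha)/(2+4H+4\alpha)}$ for the order and, if $\alpha<1/4$, $n^{-(1-4\alpha)/(2+4H+4\alpha)}$ for the leak. Both exponents are locally minimax.

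## 1. Introduction

Cortical neurons adapt over many time scales [14]. Stochastic models account for such memory either by a fractional derivative in the membrane equation [18], or by correlations in the input [17], or by both [16]. The two mechanisms have different biological meanings, but both produce power laws. A fitted fractional order therefore describes the membrane only if the recording cannot also be explained by another order and another input.

Ilmonen, Laurikkala, Pirozzi, Caputo and Viitasaari [12] recently addressed this problem for the linear equation $D^\alpha V=AV+\eta$. Their input is mean-reverting and is driven by a general process with stationary increments. They recover $(\alpha,A)$ from the behavior of $V_t$ as $t\to0$, assuming that $\eta$ is Hölder continuous of order $H>\alpha$. This uses exact observations near the instant at which the Caputo derivative starts, and the value of the input at that instant. A recording of ongoing activity provides neither.

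Other approaches assume more about the input. Zhang et al. [19] estimate linear fractional systems from a long trajectory driven by white noise. Drifts of Volterra equations with Brownian noise are estimated over long horizons in [3] and under small noise in [9]. Nonlinear current–voltage curves are measured in [1] with a known injected current.

Here we consider the model
$$D^\alpha V_t=F(V_t)+\eta(t),\qquad d\eta(t)=\Theta(b-\eta(t))\,dt+\sigma\,dG_t,$$
where $F$ is an unknown smooth current–voltage curve with bounded derivatives. The noise $G$ is Gaussian with stationary increments. Its law is unknown, subject to the spectral condition (2.2) below, which involves an unknown index $H\in(0,1)$. We observe $V$ only on $[1,T]$, where $T>1$ may be arbitrarily close to $1$.

Our first contribution is to determine what such a recording contains. If $F$ is affine, a change of the input can disguise a change of both $\alpha$ and $F$. If $F$ is affine on no interval, there are three regimes, whatever the value of $H$.

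| Order | Determined by the path | Disguised by a change of the input |
|---|---|---|
| $\alpha\le1/4$ | $\alpha$, $H$, and $F'$ on the visited voltages | adding a constant to $F$ |
| $1/4<\alpha\le1/2$ | $\alpha$, $H$, and $F''$ on the visited voltages | adding an affine function to $F$ |
| $\alpha>1/2$ | $H+\alpha$ | any change of $F$, and any change of $(\alpha,H)$ that keeps $\alpha>1/2$ and preserves $H+\alpha$ |

"Disguised" means that the two laws of the recording are equivalent. Our second contribution concerns discrete observations with Gaussian measurement errors. For $\alpha<1/2<H+\alpha$ we give estimators that adapt to $H$ and to the input spectrum, and we prove that their rate exponents are optimal.

The mechanism is the following. Near time $t$ and at high frequencies, $V$ behaves like a stationary process with spectral density
$$\frac{f(\omega)}{|(i\omega)^\alpha-F'(V_t)|^2},$$
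where $f$ is the input spectrum. The numerator does not depend on $t$, so it cancels when two times are compared. In this comparison the variation of $F'(V_t)$ has an effect of size $\omega^{-\alpha}$. The additive constant in $F'$, which is the leak, has an effect of size $\omega^{-2\alpha}$. The sampling error in a band at frequency $\omega$ has size $\omega^{-1/2}$. This gives the two thresholds.

Several ingredients have precedents. Local spectra are classical [6], and Clerc and Mallat [5] estimate deformations of a stationary process from one realization. Our linearization is an elementary version of Bony's [4]. A gain of half a derivative is the usual boundary between equivalent and singular laws in one dimension; see Hairer, Kusuoka and Nagoji [11] for nonlinear equations with a given noise. Couplings that shift the driving Brownian motion are used in [10, 15]. The frequency cutoff under measurement noise is that of Gloter and Hoffmann [8]. To our knowledge, the identification of $(\alpha,F)$ under an unknown input spectrum, the threshold $1/4$, and the two rates are new.

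Section 2 contains the model, the estimators, and the theorems with their proofs. Section 3 applies them to a concrete neuron, and Section 4 discusses limitations.

## 2. Theoretical approach

### 2.1. Model and estimators

Put $k_\beta(t)=t^{\beta-1}/\Gamma(\beta)$ for $t>0$, and $k_\beta(t)=0$ otherwise. Let $I^\beta X(t)=\int_0^tk_\beta(t-t')X(t')\,dt'$. We use the integral form of the model,
$$V=v+I^\alpha[F(V)+\eta],\qquad d\eta=\Theta(b-\eta)\,dt+\sigma\,dG,\qquad\eta(0)=0.\tag{2.1}$$
Here $\alpha\in(0,1)$, $v,b\in\mathbb R$ and $\Theta,\sigma>0$. The function $F$ is smooth, and each of its derivatives of positive order is bounded. There is then a unique continuous solution. We write
$$A=F',\qquad a_t=A(V_t),$$
and call $F$ *nowhere affine* if $A$ is constant on no interval.

The process $(G_t)_{t\in\mathbb R}$ is continuous, centered and Gaussian, with stationary increments. Hence
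$$\eta=\xi+\varrho,\qquad\varrho(t)=b-e^{-\Theta t}(b+\xi(0)),$$
where $\xi(t)=\sigma\int_{-\infty}^te^{-\Theta(t-t')}dG_{t'}$ is stationary. We assume that $\mathbb E\,\xi(t)\xi(0)=\int e^{i\omega t}f(\omega)\,d\omega$ and that, for some $H\in(0,1)$, $K$ and $\omega_0\geq 1$,
$$K^{-1}\le|\omega|^{1+2H}f(\omega)\le K\quad(|\omega|\ge\omega_0),\qquad\int_{-\omega_0}^{\omega_0}(f+|\log f|)\,d\omega\le K.\tag{2.2}$$
Every even $f$ satisfying (2.2) occurs for every $\Theta$ and $\sigma$: take $\sigma G_t=\xi(t)-\xi(0)+\Theta\int_0^t\xi$.

A *model* is a tuple $m=(\alpha,F,v,b,\Theta,f)$ with these properties. We set
$$s=H+\alpha,$$
and denote by $P_m$ the law of $(V_t)_{1\le t\le T}$. Any window that excludes the origin takes this form after rescaling time. The discrete observations are
$$Y_k=V_{k/n}+\tau Z_k,\qquad n\le k\le nT,\tag{2.3}$$
where $\tau>0$ is known and the $Z_k$ are independent standard normal variables, independent of $G$. Their law is $P^n_m$.

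A *symbol* is a smooth complex function $\psi$ supported in $[1,6]$. Put $\psi_\lambda(t)=(2\pi)^{-1}\int e^{i\omega t}\psi(\omega/\lambda)\,d\omega$. Fix a closed interval $Q_0\subset(1,T)$. For $t\in Q_0$ define
$$W_\lambda[\psi](t)=\int_1^T\psi_\lambda(t-t')V_{t'}\,dt',\qquad\hat W_\lambda[\psi](t)=\frac1n\sum_k\psi_\lambda(t-k/n)Y_k.$$
The letter $Q$ always denotes a subinterval of $Q_0$.

**Definition 2.1.** Fix $\alpha_0\in(0,1/2)$ and positive constants $K_0,K_1,\dots$. Let $\mathcal A$ be the set of smooth $S:\mathbb R\to\mathbb R$ with $\|S^{(j)}\|_\infty\le K_j$ for all $j\ge0$. For $j=1,2,3$, fix a nonzero real symbol $\chi_j$ supported in $[2j-1,2j]$.

(i) Let $\hat V_t$ be the average of the $Y_k$ with $|k/n-t|\le n^{-1/2}$. Let $\hat s$ be the point of $[1/2,3/2]$ nearest to
$$-\frac5{2\log n}\log\int_{Q_0}|\hat W_{n^{1/5}}[\chi_1](t)|^2dt.$$
Let $\hat\lambda$ be the largest power of two not exceeding $n^{1/(1+2\hat s)}$.

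(ii) For $(\beta,S)\in[\alpha_0,1/2]\times\mathcal A$ and $\lambda=\hat\lambda$, put
$$\psi_{j,x}(u)=\chi_j(u)\big((iu)^\beta-S(x)\lambda^{-\beta}\big),\qquad
\mathcal P_j(t)=|\hat W_\lambda[\psi_{j,\hat V_t}](t)|^2-\frac{\tau^2\lambda}{2\pi n}\int|\psi_{j,\hat V_t}(u)|^2du.$$

(iii) The estimator $(\hat\alpha,\hat A)$ is a measurable minimizer of
$$\mathcal C(\beta,S)=\max_{j\le3}\sup_Q\Big|\int_Q\mathcal P_j-\frac{|Q|}{|Q_0|}\int_{Q_0}\mathcal P_j\Big|.$$

**Remark 2.2.** Up to normalization, $\mathcal P_j$ is the instantaneous power, in the $j$th band, of the input reconstructed with the trial parameters. The estimator makes this power as constant in time as possible. A measurable minimizer exists because $\mathcal C$ is continuous and $\mathcal A$ is compact under locally uniform convergence.

Theorem 2.6 below shows what a continuous path determines, and Theorem 2.9 bounds the error of $(\hat\alpha,\hat A)$. Theorems 2.11 and 2.12 are their converses.

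A family of models is *bounded* if $\alpha$ and $H$ stay in a compact subset of $(0,1)$, and if $K,\omega_0,|v|,|b|,\Theta,|F(0)|$ and each $\|A^{(j)}\|_\infty$ stay bounded. All constants below, including those hidden in $\lesssim$ and $\asymp$, are uniform over bounded families.

For a random variable, $X=\mathcal O(c)$ means $\|X\|_{L^p}\le C_pc$ for every finite $p$. By the Borel–Cantelli lemma, $X_\lambda=\mathcal O(\lambda^{-\kappa})$ implies $X_\lambda=o(\lambda^{-\kappa'})$ almost surely along powers of two, for every $\kappa'<\kappa$.

A continuous process $X$ on $[0,T]$ belongs to $\mathcal X^r$ if $\|X\|_\infty$ and $\|X\|_{C^{r'}[t,T]}$ are $\mathcal O(1)$ for all $0<r'<r$ and $0<t<T$. We write $X\in\delta\mathcal X^r$ if these norms are $\mathcal O(\delta)$.

### 2.2. The local spectrum

For a constant $M\ge1$ and a stationary process $X$, let
$$J^\beta X(t)=\int_0^\infty e^{-Mt'}k_\beta(t')X(t-t')\,dt'.$$
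This filter has transfer function $(M+z)^{-\beta}$ and preserves stationarity.

**Lemma 2.3.**

(i) We have $I^\beta\mathcal X^r\subset\mathcal X^{r+\beta}$. If $0<\delta\le\delta_0<\beta$, then $(I^{\beta-\delta}-I^\beta)\mathcal X^r\subset\delta\mathcal X^{r+\beta-\delta_0}$.

(ii) We have $\xi\in\mathcal X^H$ and $V\in\mathcal X^s$. Also $\tilde F(V)\in\mathcal X^s$ whenever $\tilde F$ satisfies the assumptions on $F$.

(iii) Let $X\in\mathcal X^r$ be a continuous stationary Gaussian process. Then $J^\beta X-I^\beta X\in\mathcal X^{r+\beta+1}$. For $0<\delta\le\alpha/2$, we have $I^{\alpha-\delta}(J^\delta X-I^\delta X)\in\delta\mathcal X^{r+\alpha+1}$.

*Proof.* We use the classical Schauder estimate. If $\beta>0$ and $|k^{(j)}(t)|\le C_jt^{\beta-1-j}$ on $(0,T]$ for all $j$, then convolution with $k$ maps $C^r$ functions vanishing near $0$ boundedly into $C^{r'}$ for every $r'<r+\beta$. The part of a function supported near $0$ contributes a smooth term at later times. This proves the first claim in (i). The mean value theorem in $\beta$ shows that $(k_{\beta-\delta}-k_\beta)/\delta$ satisfies the same kernel bounds with any order below $\beta-\delta_0$. This proves the second.

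Kolmogorov's criterion and (2.2) give $\xi\in\mathcal X^H$. The fractional Gronwall inequality gives $V\in\mathcal X^0$. Composition with $F$ or $\tilde F$ preserves $\mathcal X^r$. Hence $V\in\mathcal X^r$ implies $V\in\mathcal X^{\min(r,H)+\alpha}$, and iteration proves (ii).

For (iii), split $J^\beta X-I^\beta X$ into the contributions of positive and negative times. The first is convolution with $(e^{-Mt}-1)k_\beta(t)$. This kernel has order $\beta+1$, with constants $O(\beta)$ as $\beta\to0$. The second contribution is smooth for $t>0$, and its derivatives are $\mathcal O(\beta)$ away from $0$. It is also bounded by $(1+|\log t|)\,\mathcal O(\beta)$. Both claims follow. ∎

The next lemma freezes the slope of $F$ at the current voltage. A set of symbols is called bounded if it is bounded in every $C^j$.

**Lemma 2.4.** Let $0<\gamma<\min(s,1)$. For large $\lambda$,
$$\lambda^sW_\lambda[\psi](t)=\lambda^H(\psi^{[t]}_\lambda*\xi)(t)+\mathcal O(\lambda^{H-2\gamma}),\qquad\psi^{[t]}(u)=\frac{\psi(u)}{(iu)^\alpha-a_t\lambda^{-\alpha}}.$$
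The error bound holds for the supremum over $t\in Q_0$ and over any bounded set of symbols.

*Proof.* On a bounded set of symbols, $|\psi_\lambda(t)|\lesssim\lambda(1+\lambda|t|)^{-N}$ for every $N$. All moments of $\psi_\lambda$ vanish. The same holds for $\psi^{[t]}$ once $\lambda^\alpha\ge2\|A\|_\infty$.

Put $y=(F(V)+\eta)\mathbf 1_{[0,T]}$, and extend $V$ to the bounded function $v+k_\alpha*y$ on $\mathbb R$. Away from $0$, the Fourier transform of $k_\alpha$ is $(i\omega)^{-\alpha}$. Therefore, for each fixed $t$,
$$\psi_\lambda*V=\lambda^{-\alpha}\psi^{[t]}_\lambda*(y-a_tV).$$
Evaluate this identity at $t$. Times outside $[1,T]$ contribute $\mathcal O(\lambda^{-N})$ to both sides. They contribute as little to $\psi^{[t]}_\lambda*\xi$, because $\sup_{t'}|\xi(t')|/(1+t'^2)=\mathcal O(1)$. For $t'\in[1,T]$, Taylor's formula gives
$$y(t')-a_tV_{t'}=\xi(t')+\varrho(t')+F(V_t)-a_tV_t+O(|V_{t'}-V_t|^2).$$
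The smooth and constant terms contribute $\mathcal O(\lambda^{-N})$. The last term contributes at most $C\|V\|^2_{C^\gamma[1,T]}\lambda^{-2\gamma}$. ∎

The symbol $\psi^{[t]}$ depends on $\xi$, so we need a law of large numbers that is uniform over symbols. For a family $\psi=(\psi^t)_{t\in Q_0}$, let $\|\psi\|_\gamma$ be its norm in $C^\gamma(Q_0;C^2)$.

**Lemma 2.5.** Let $\zeta_1,\zeta_2$ be continuous centered stationary Gaussian processes whose spectral densities are $\lesssim1/\lambda$ on $[\lambda/2,7\lambda]$. Suppose they are equal or independent. Let $f_{12}$ be their common density in the first case and $0$ in the second. Put $X_i(t)=(\psi^t_{i,\lambda}*\zeta_i)(t)$. If $0\le\theta\le1/2$ and $\theta<\gamma<1$, then
$$\sup_Q\Big|\int_Q\Big(X_1(t)\overline{X_2(t)}-\int(\psi_1^t\overline{\psi_2^t})(\omega/\lambda)f_{12}(\omega)\,d\omega\Big)dt\Big|\le\|\psi_1\|_\gamma\|\psi_2\|_\gamma\,\mathcal O(\lambda^{-\theta}).$$
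Moreover $|X_i(t)|\le\|\psi_i\|_\gamma\,\mathcal O(1)$ for each $t$. The $\mathcal O$-variables do not depend on the symbols, which may therefore be random.

*Proof.* Take $\chi_0\in C_c^\infty(1/2,7)$ equal to $1$ on $[1,6]$, and put $e_j(u)=\chi_0(u)e^{2\pi iju/7}$. A Fourier expansion gives
$$\psi^t=\sum_{j\in\mathbb Z}c_j(t)e_j,\qquad\|c_j\|_{C^\gamma}\lesssim(1+j^2)^{-1}\|\psi\|_\gamma.$$
The processes $e_{j,\lambda}*\zeta_i$ have bounded variances, which proves the pointwise bound.

Let $U$ be the product $(e_{j,\lambda}*\zeta_1)\overline{(e_{l,\lambda}*\zeta_2)}$ minus its mean. By Plancherel's identity, all covariance functions of the two factors have squared $L^2$ norm $\lesssim1/\lambda$. Isserlis' formula and the equivalence of moments in the second Wiener chaos give, uniformly in $j,l$,
$$\Big\|\int_QU\Big\|_{L^p}\lesssim\min\big(|Q|,(|Q|/\lambda)^{1/2}\big)\le\lambda^{-\theta}|Q|^{1-\theta}.$$
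Choose $\gamma'\in(1-\gamma,1-\theta)$. By Kolmogorov's criterion, the primitive of $U$ has $\gamma'$-Hölder seminorm $\mathcal O(\lambda^{-\theta})$. Young's inequality for Stieltjes integrals then gives $\sup_Q|\int_QwU|\le\|w\|_{C^\gamma}\mathcal O(\lambda^{-\theta})$, simultaneously for all $w$. Apply this to the products of the Fourier coefficients and sum over $j,l$. ∎

### 2.3. Identification from one path

**Theorem 2.6.** There are Borel functions of $(V_t)_{1\le t\le T}$, the same for all models, that almost surely return the following.

(i) The number $s=H+\alpha$.

(ii) If $F$ is nowhere affine: whether $\alpha\le1/2$, and in that case $\alpha$ and the function $t\mapsto A(V_t)-A(V_1)$ on $[1,T]$.

(iii) If $F$ is nowhere affine and $\alpha\le1/4$: the function $t\mapsto A(V_t)$ on $[1,T]$.

*Proof.* For $l\in\mathbb N$, fix a nonzero real symbol $\chi$ supported in $(1,1+1/l)$. Let $\lambda$ run through the powers of two. Let $\phi$ be either $1$ or a mean-zero Haar function of $Q_0$. Let $\bar a$ be the average of $a_t$ over $Q_0$. For $p_t=0$ or $p_t=a_t-\bar a$, set
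$$E^p_\lambda(\phi)=\int_{Q_0}\phi(t)\,\big|W_\lambda\big[\chi(u)(1-p_t(i\lambda u)^{-\alpha})\big](t)\big|^2dt.$$
The statistic $E^0_\lambda$ involves no unknown quantity.

Write $z=(i\omega)^{-\alpha}$ with $\omega=\lambda u$. The frozen symbol of Lemma 2.4 is
$$\chi(u)(iu)^{-\alpha}\frac{1-p_tz}{1-a_tz}=\chi(u)(iu)^{-\alpha}+\lambda^{-\alpha}\psi^t(u),\qquad\|\psi\|_\gamma=\mathcal O(1).$$
Let $X_\lambda$ be the result of filtering $\lambda^H\xi$ with the deterministic first term. Its spectral measure is $\mu_\lambda\nu_\lambda$, where $\mu_\lambda\asymp1$ and $\nu_\lambda$ is a probability measure on $[\lambda,(1+1/l)\lambda]$. Expand the square, and apply Lemma 2.5 to the terms containing $\psi^t$. This gives
$$\lambda^{2s}E^p_\lambda(\phi)=\mu_\lambda\int_{Q_0}\phi(t)\int\Big|\frac{1-p_tz}{1-a_tz}\Big|^2\nu_\lambda(d\omega)\,dt+M_\lambda(\phi)+\mathcal O(\lambda^{-\kappa}),\tag{2.4}$$
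where $M_\lambda(\phi)=\int_{Q_0}\phi\,(|X_\lambda|^2-\mu_\lambda)\,dt$. The errors are $\mathcal O(\lambda^{H-2\gamma})$ and $\mathcal O(\lambda^{-\alpha-\theta})$, so (2.4) holds for every
$$\kappa<\kappa_0:=\min(H+2\alpha,\ \alpha+1/2,\ 1).$$
Note that $\kappa_0>\alpha$ always, and $\kappa_0>2\alpha$ if $\alpha\le1/4$.

The variables $M_\lambda(\phi)$ are centered and $\mathcal O(\lambda^{-1/2})$. They are independent, since they use disjoint frequency bands. Kolmogorov's strong law therefore yields
$$\frac1N\sum_{j\le N}2^{j\beta}\frac{M_{2^j}(\phi)}{\mu_{2^j}}\to0\quad\text{almost surely, for each }\beta\le1/2.\tag{2.5}$$

From (2.4) we get $\lambda^{2s}E^0_\lambda(1)=|Q_0|\mu_\lambda(1+o(\lambda^{-\alpha/2}))$ almost surely. Taking logarithms proves (i). It also shows that $V$ is not constant on $Q_0$. Otherwise the same energy, taken over an interval inside $Q_0$, would decay faster than every power of $\lambda$. Thus, if $F$ is nowhere affine, $\int\phi a\ne0$ for some Haar function $\phi$.

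For Haar functions $\phi$ define
$$R^p_\lambda(\phi)=\frac{|Q_0|E^p_\lambda(\phi)}{E^0_\lambda(1)},\qquad L^p_\beta(\phi)=\limsup_{l\to\infty}\limsup_{N\to\infty}\frac1N\sum_{j\le N}2^{j\beta}R^p_{2^j}(\phi),$$
where a ratio with zero denominator is set to zero. We have $|1-a_tz|^{-2}=1+2a_t\cos(\pi\alpha/2)\omega^{-\alpha}+O(\omega^{-2\alpha})$. Since $\int\phi=0$, almost surely
$$R^0_\lambda(\phi)=2\cos\frac{\pi\alpha}2\int\omega^{-\alpha}d\nu_\lambda\int\phi a+\frac{M_\lambda(\phi)}{\mu_\lambda}+o(\lambda^{-\alpha})+o(\lambda^{-1/2}).$$
Whatever $f$ is, $\lambda^\alpha\int\omega^{-\alpha}d\nu_\lambda$ lies between $(1+1/l)^{-\alpha}$ and $1$. Hence (2.5) gives, for $\beta\le1/2$,
$$L^0_\beta(\phi)=\begin{cases}0,&\beta<\alpha,\\ 2\cos(\pi\alpha/2)\int\phi a,&\beta=\alpha,\\ \pm\infty,&\beta>\alpha\text{ and }\int\phi a\neq0.\end{cases}$$
Consider the rational $\beta\in(0,1/2]$ for which some $L^0_\beta(\phi)$ is nonzero. This set is empty if $\alpha>1/2$, and otherwise its infimum is $\alpha$. The numbers $L^0_\alpha(\phi)$ then give the Haar coefficients of the continuous function $a-\bar a$. Letting $Q_0$ increase to $(1,T)$ proves (ii).

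Now let $\alpha\le1/4$ and $p=a-\bar a$. By (ii), $E^p_\lambda$ is a known function of the path. In this case
$$\Big|\frac{1-p_tz}{1-a_tz}\Big|^2=|1+\bar az|^2+2\bar a\,a_t\cos(\pi\alpha)\,\omega^{-2\alpha}+O(\omega^{-3\alpha}).$$
The first term does not depend on $t$, so it disappears from (2.4). Since $2\alpha\le1/2$ and $2\alpha<\kappa_0$, the same argument gives
$$L^p_{2\alpha}(\phi)=2\bar a\cos(\pi\alpha)\int\phi a.$$
This determines $\bar a$ and proves (iii). ∎

**Remark 2.7.** In case (iii), the input is determined on $(1,T]$ up to a real-analytic function. Indeed, $\eta=\frac d{dt}I^{1-\alpha}(V-v)-F(V)$. The function $F$ is known on the visited voltages up to a constant, and the contributions of $v$ and of $V|_{[0,1]}$ are analytic for $t>1$. No relation between $H$ and $\alpha$ is needed.

### 2.4. Error bounds for noisy observations

We first show that three frequencies and two voltages determine the parameters stably. Put
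$$\ell(\omega;\alpha,a,a')=\log\Big|\frac{1-a'(i\omega)^{-\alpha}}{1-a(i\omega)^{-\alpha}}\Big|^2.$$

**Lemma 2.8.** Fix $\alpha_1\in[\alpha_0,1/2)$ and $\rho,c>0$. Let $\alpha\in[\alpha_0,\alpha_1]$, $\beta\in[\alpha_0,1/2]$ and $a,a',p,p'\in[-K_0,K_0]$, with $|a-a'|\ge\rho$. Suppose that $\Delta\le\lambda^{-c}$ and
$$|\ell(\lambda u_j;\beta,p,p')-\ell(\lambda u_j;\alpha,a,a')|\le\Delta\lambda^{-\alpha}$$
for some $u_j\in[2j-1,2j]$, $j=1,2,3$. Then, for large $\lambda$,
$$|\beta-\alpha|\lesssim\Delta,\qquad|(p-p')-(a-a')|\lesssim\Delta\log\lambda,\qquad|p-a|\lesssim\Delta\lambda^\alpha.$$

*Proof.* Put $x=\frac12(a+a')\lambda^{-\alpha}$ and $y=(a-a')\lambda^{-\alpha}$. Define $\tilde x,\tilde y$ in the same way from $\beta,p,p'$. All four numbers are $O(\lambda^{-\alpha_0})$. With $c_\alpha=\cos(\pi\alpha/2)$,
$$\ell(\lambda u;\alpha,a,a')=2y\operatorname{Re}\int_{-1/2}^{1/2}\frac{dr}{(iu)^\alpha-x-ry}=2yc_\alpha u^{-\alpha}e^{\Phi(u,\alpha,x,y)}.$$
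The function $\Phi$ is smooth for small $x,y$. At $x=y=0$ it satisfies
$$\Phi=\partial_\alpha\Phi=\partial_y\Phi=0,\qquad\partial_x\Phi=c_\alpha^{-1}\cos(\pi\alpha)\,u^{-\alpha}.$$

Since $|y|\asymp\lambda^{-\alpha}$, the two values of $\ell$ in the hypothesis have ratio $1+O(\Delta)$. Thus $d=\log(c_\beta\tilde y/(c_\alpha y))$ is well defined, and
$$d-(\beta-\alpha)\log u_j+\Phi(u_j,\beta,\tilde x,\tilde y)-\Phi(u_j,\alpha,x,y)=O(\Delta).$$
The equations for $j=1,2$ show that $d$ and $\beta-\alpha$ are $o(1)$. Put $D=|d|+|\beta-\alpha|+|\tilde x-x|$. Then $|\tilde y-y|\lesssim|y|D$, and the mean value theorem gives
$$d-(\beta-\alpha)\log u_j+c_\alpha^{-1}\cos(\pi\alpha)\,u_j^{-\alpha}(\tilde x-x)=O(\Delta)+o(1)D.$$
The matrix with rows $(1,\log u_j,u_j^{-\alpha})$ is invertible, because $u^{-\alpha}$ is a strictly convex function of $\log u$. Its inverse is bounded by compactness, and $\cos(\pi\alpha)\ge\cos(\pi\alpha_1)>0$. Hence $D\lesssim\Delta$.

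Finally, $\lambda^{\beta-\alpha}=1+O(\Delta\log\lambda)$. The last two bounds follow from $p-p'=(a-a')e^d\lambda^{\beta-\alpha}c_\alpha/c_\beta$ and $p+p'=2\tilde x\lambda^\beta$. ∎

Let $\mathcal V=V(Q_0)$ be the interval of visited voltages, and put
$$\lambda_n=n^{1/(1+2s)},\qquad r_1=\frac{1-2\alpha}{2+4s},\qquad r_2=\frac{1-4\alpha}{2+4s}.$$
We allow the true model to vary with $n$, so that the bounds are locally uniform.

**Theorem 2.9.** Let $m$ be a model with nowhere affine $F$, with $\alpha_0<\alpha<1/2$ and $s>1/2$. Let $(m_n)$ be a bounded sequence of models with $\alpha_n\to\alpha$, $H_n\to H$, $A_n\in\mathcal A$, and $A_n\to A$ pointwise. If the data (2.3) come from $m_n$, then for every $\epsilon>0$,
$$|\hat\alpha-\alpha_n|+\operatorname*{osc}_{\mathcal V}(\hat A-A_n)=o_P(n^{-r_1+\epsilon}).\tag{2.6}$$
If in addition $\alpha<1/4$, then
$$\sup_{\mathcal V}|\hat A-A_n|=o_P(n^{-r_2+\epsilon}).\tag{2.7}$$

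*Proof.* The exponents of $m_n$ converge to those of $m$. We may therefore drop the index from the parameters of $m_n$ and use its own exponents. Choose $\gamma\in(1/2,\min(s,1))$ with $2\gamma-H>1/2$. In Steps 1 and 2, $\lambda$ is deterministic and $n^{1/5}\le\lambda\lesssim\lambda_n$.

*Step 1: sampling and measurement errors.* Multiply $V$ by a smooth cutoff supported in $(1,T)$ and equal to $1$ near $Q_0$. This changes $W_\lambda$ and its Riemann sum by $\mathcal O(\lambda^{-N})$. For every $r<s$, the product is within uniform distance $\mathcal O(n^{-r})$ of a Schwartz function with spectrum in $[-n,n]$. For that function the Riemann sum equals the integral, by Poisson summation. The sampling error in $\lambda^sW_\lambda$ is thus $\mathcal O(\lambda^{s-r(1+2s)})$. For $r$ close to $s$ this is $\mathcal O(\lambda^{-1/2})$, because $2s^2>1/2$.

Extend $(Z_k)$ to an independent sequence indexed by $\mathbb Z$. The added terms contribute $\mathcal O(\lambda^{-N})$. Take a real even $\varphi\in C_c^\infty(-8,8)$ equal to $1$ on $[-7,7]$, and put
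$$\xi^\circ(t)=\frac\tau n\sum_{k\in\mathbb Z}\varphi_\lambda(t-k/n)Z_k.$$
By Poisson summation, $\xi^\circ$ is stationary with spectral density $\tau^2\varphi(\omega/\lambda)^2/(2\pi n)$. Together with Lemma 2.4, this gives
$$\lambda^s\hat W_\lambda[\psi](t)=(\psi^{[t]}_\lambda*\lambda^H\xi)(t)+(\psi_\lambda*\lambda^s\xi^\circ)(t)+\mathcal O(\lambda^{-1/2}),\tag{2.8}$$
uniformly in $t$ and over bounded sets of symbols. Since $\lambda^{2s}/n\lesssim1/\lambda$, Lemma 2.5 applies to $\lambda^H\xi$ and $\lambda^s\xi^\circ$ with $\theta=1/2$.

*Step 2: the contrast.* The supremum of $|\hat V-V|$ on $Q_0$ is $\mathcal O(n^{-1/4}\sqrt{\log n})$, hence $\mathcal O(\lambda^{-1/2})$. The function $\lambda^{2s}\mathcal P_j$ is a quadratic polynomial in $S(\hat V_t)$. By (2.8) and Lemma 2.5, its coefficients have $L^1(Q_0)$ norm $\mathcal O(1)$, uniformly in $\beta$. We may thus replace $\hat V$ by $V$ at a cost of $\mathcal O(\lambda^{-1/2})$.

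Now apply Lemma 2.5 to the square of (2.8). The mean power of the measurement errors cancels the correction in $\mathcal P_j$. Uniformly in $Q$, $\beta$ and $S$, we obtain
$$\lambda^{2s}\int_Q\mathcal P_j=\int_Q\Psi_j(V_t)\,dt+\mathcal O(\lambda^{-1/2}),\tag{2.9}$$
where
$$\Psi_j(x)=\lambda^{2H}\int\chi_j(\omega/\lambda)^2\Big(\frac\omega\lambda\Big)^{2\beta-2\alpha}f(\omega)\,\Pi(x,\omega)\,d\omega,\qquad\Pi(x,\omega)=\Big|\frac{1-S(x)(i\omega)^{-\beta}}{1-A(x)(i\omega)^{-\alpha}}\Big|^2.$$
Here $\Psi_j\asymp1$, and each derivative of $\Psi_j$ is uniformly bounded.

The same calculation at $\lambda=n^{1/5}$ shows that $\lambda^{2s}\int_{Q_0}|\hat W_\lambda[\chi_1]|^2\asymp1$ with probability tending to one. On this event $|\hat s-s|\lesssim1/\log n$, so $\hat\lambda\asymp\lambda_n$. Only boundedly many powers of two lie in this range. Hence (2.9) holds at $\lambda=\hat\lambda$ with error $O_P(\lambda^{-1/2})$.

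At the true parameters $\Psi_j$ is constant. It follows that
$$\hat\lambda^{2s}\mathcal C(\hat\alpha,\hat A)\le\hat\lambda^{2s}\mathcal C(\alpha,A)=O_P(\hat\lambda^{-1/2}).\tag{2.10}$$

*Step 3: the visited interval is not too short.* Let $t$ be the midpoint of $Q_0$. By Lemmas 2.4 and 2.5, $\lambda^sW_\lambda[\chi_1](t)$ equals a centered Gaussian variable of variance $\asymp1$, plus $\mathcal O(\lambda^{-\alpha})$. On the other hand, $|W_\lambda[\chi_1](t)|\le C|\mathcal V|+\mathcal O(\lambda^{-N})$. Therefore $\mathbb P(|\mathcal V|\le\lambda^{-s-1})\to0$ as $\lambda\to\infty$, uniformly in $n$.

The $A_n$ converge locally uniformly to a function that is constant on no interval. So, for small $\rho$ and large $n$, the bounds
$$\|V\|_{C^\gamma(Q_0)}\le1/\rho,\qquad|\mathcal V|\ge\rho,\qquad\operatorname*{osc}_{\mathcal V}A\ge2\rho$$
hold with probability arbitrarily close to one. We work on this event, intersected with the event that the $O_P$-terms above are at most $\hat\lambda^{-1/2}/\rho$. Constants may now depend on $\rho$.

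*Step 4: pointwise bounds.* Take $\lambda=\hat\lambda$ and $(\beta,S)=(\hat\alpha,\hat A)$. Let $h$ be $\Psi_j$ minus the average of $\Psi_j(V_t)$ over $Q_0$. By (2.9) and (2.10), $|\int_Qh(V_t)\,dt|\lesssim\lambda^{-1/2}$ for every $Q$.

Put $\mu=\max_{\mathcal V}|h|$. All derivatives of $h$ are bounded, so the Landau–Kolmogorov interpolation inequality gives $\max_{\mathcal V}|h'|\lesssim\mu^{1-\epsilon}$. Hence $h(V_t)$ has constant sign and modulus at least $\mu/2$ on a time interval of length $\gtrsim\mu^{\epsilon/\gamma}$. Thus $\mu^{1+\epsilon/\gamma}\lesssim\lambda^{-1/2}$, and so $\mu\lesssim\lambda^{-1/2+\epsilon}$.

For $x,x'\in\mathcal V$, we now have $\Psi_j(x')/\Psi_j(x)=1+O(\lambda^{-1/2+\epsilon})$. This ratio is a weighted average of $\Pi(x',\omega)/\Pi(x,\omega)$ over the $j$th band. It therefore equals the value of that continuous function at some $\omega_j$ in the band. Taking logarithms,
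$$|\ell(\omega_j;\hat\alpha,\hat A(x),\hat A(x'))-\ell(\omega_j;\alpha,A(x),A(x'))|\lesssim\lambda^{-1/2+\epsilon}.$$
For small $\epsilon$, Lemma 2.8 applies with $\Delta=C\lambda^{\alpha-1/2+\epsilon}$ whenever $|A(x)-A(x')|\ge\rho$.

Choose $x_1,x_2\in\mathcal V$ with $|A(x_1)-A(x_2)|\ge2\rho$. The lemma applies to this pair, and every $x\in\mathcal V$ can be paired with $x_1$ or $x_2$. The left side of (2.6) is therefore $\lesssim\Delta\log\lambda$, and that of (2.7) is $\lesssim\Delta\lambda^\alpha$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### 2.5. Sharpness of the thresholds and of the rates

We use two known facts.

First, (2.2) implies $\int|\log f|/(1+\omega^2)\,d\omega<\infty$. Hence $\xi$ has a canonical representation
$$\xi(t)=\int_{-\infty}^tg(t-t')\,dB_{t'},$$
with $B$ a two-sided Brownian motion [7]. The Laplace transform $\mathcal Lg$ is an outer function in the Hardy space $H^2$ of the right half-plane, and $|\mathcal Lg(i\omega)|^2=2\pi f(\omega)$. By (2.2), $\log|(1+z)^{H+1/2}\mathcal Lg(z)|$ is the Poisson integral of a function in $L^\infty+L^1$. Therefore
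$$|\mathcal Lg(z)|\asymp|z|^{-H-1/2},\qquad\operatorname{Re}z\ge1.\tag{2.11}$$

Second, if $h$ is progressively measurable, the law of $B+\int_0^\cdot h$ on $[0,T]$ has relative entropy at most $\frac12\mathbb E\int_0^Th^2$ with respect to Wiener measure [13, Proposition 1]. We apply this conditionally on $(B_t)_{t\le0}$.

Let $m$ and $\tilde m$ be two models with the same $s$, realized through their canonical representations with the same $B$. The *defect*
$$q=\tilde v+I^{\tilde\alpha}[\tilde F(V)+\tilde\eta]-V$$
measures how far the solution of $m$ is from solving $\tilde m$. It may be irregular at time $0$. The next lemma shows that this has no effect on a later window, although the equation has infinite memory.

**Lemma 2.10.** Suppose that $q\in\delta\mathcal X^{s+\kappa}$.

(i) If $\kappa>1/2$, then $P_m\ll P_{\tilde m}$.

(ii) If $0<\kappa\le1/2$, then $\|P^n_m-P^n_{\tilde m}\|_{TV}\lesssim\delta\lambda_n^{1/2-\kappa+\epsilon}$ for every $\epsilon>0$.

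*Proof.* *Step 1: joining the two histories.* Take a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. On $[0,1)$, solve the Volterra equation
$$w(t)=\vartheta(1-t)q(t)+\int_0^t\vartheta\Big(\frac{1-t}{1-t'}\Big)k_{\tilde\alpha}(t-t')D(t')\,dt',\qquad D=\tilde F(V+w)-\tilde F(V).$$
Picard iteration gives a unique continuous adapted solution.

The first term vanishes for $t\ge3/4$, and the integrand vanishes unless $1-t'\le4(1-t)$. Hence $w_N(t)=(1-t)^{-N}|w(t)|$ satisfies
$$w_N\le4^N\|q\|_\infty+4^N\|\tilde A\|_\infty I^{\tilde\alpha}w_N.$$
By the fractional Gronwall inequality, for every $N$,
$$|w(t)|+|D(t)|\le C_N\|q\|_\infty(1-t)^N.\tag{2.12}$$

Extend $w$ and $D$ by zero to $[1,T]$, and put $U=V+w$. Then $U=V$ on $[1,T]$, and
$$U=\tilde v+I^{\tilde\alpha}[\tilde F(U)+\tilde\eta]+c,\tag{2.13}$$
where $c=w-q-I^{\tilde\alpha}D$ is adapted. Explicitly,
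$$c(t)=-(1-\vartheta(1-t))\,q(t)-\int_0^1\Big(1-\vartheta\Big(\frac{1-t}{1-t'}\Big)\Big)k_{\tilde\alpha}(t-t')D(t')\,dt'.$$
The kernel in this integral vanishes when $t-t'\le(1-t')/2$. It is therefore smooth in $t$, with $j$th derivative $O((1-t')^{-1-j})$. By (2.12), the integral is smooth and each of its derivatives is $O(\|q\|_\infty)$. Both terms of $c$ vanish for $t\le1/2$. We conclude that
$$c=0\text{ on }[0,1/2],\qquad\|c\|_{C^r[0,T]}=\mathcal O(\delta)\quad\text{for }r<s+\kappa.\tag{2.14}$$

*Step 2: absorbing $c$ into the input.* Let $c$ be any adapted process that vanishes on $[0,1/2]$ and has $\mathbb E\|c\|^2_{C^{r'}}<\infty$ for some $r'>s+1/2$. Extend it, with comparable norm, to a compactly supported function on $[0,\infty)$. Define $h$ by
$$\mathcal Lh(z)=z^{\tilde\alpha}\mathcal Lc(z)/\mathcal L\tilde g(z),\qquad\operatorname{Re}z>1.$$
By (2.11), the multiplier is analytic and $O(|z|^{s+1/2})$. The $C^{r'}$ norm controls the $L^2$ Sobolev norm of order $s+1/2$. The Paley–Wiener theorem thus gives $\|h\|_{L^2[0,T]}\lesssim\|c\|_{C^{r'}}$. It also shows that $h$ vanishes on $[0,t]$ whenever $c$ does. By linearity $h|_{[0,t]}$ depends only on $c|_{[0,t]}$, so $h$ has a progressively measurable version.

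By construction, $I^{\tilde\alpha}(\tilde g*h)=c$. Replacing $B$ by $B+\int_0^\cdot h$ at positive times adds $\tilde g*h$ to $\tilde\xi$ and leaves $\tilde\xi(0)$ unchanged. So the solution of (2.13) is the solution of $\tilde m$ driven by the shifted Brownian motion. Its law has relative entropy $\lesssim\mathbb E\|c\|^2_{C^{r'}}$ with respect to that of $\tilde V$. Together with Step 1, this proves (i).

*Step 3: noisy observations.* Take $\varphi\in C_c^\infty(0,1)$ with integral one and with vanishing first and second moments. Let $c^\lambda$ be the convolution of $c$ with $\lambda\varphi(\lambda\,\cdot)$. It is adapted and vanishes on $[0,1/2]$. For $r<s+\kappa$ and $r'>s+1/2$, (2.14) gives
$$\|c-c^\lambda\|_\infty=\mathcal O(\delta\lambda^{-r}),\qquad\|c^\lambda\|_{C^{r'}}=\mathcal O(\delta\lambda^{r'-r}).$$
Let $U^\lambda$ solve (2.13) with $c^\lambda$ in place of $c$. By Step 2 and Pinsker's inequality, the laws of $U^\lambda$ and $\tilde V$ are within total variation distance $C\delta\lambda^{r'-r}$.

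Gronwall's inequality gives $\|U-U^\lambda\|_\infty=\mathcal O(\delta\lambda^{-r})$. Conditionally on $B$, the noisy samples of $U$ and $U^\lambda$ are Gaussian vectors with the same covariance $\tau^2\mathrm{Id}$. Their laws are therefore within distance $C\delta\sqrt n\,\lambda^{-r}$. The noisy samples of $U$ have law $P^n_m$. Take $\lambda=\lambda_n$, so that $\sqrt n=\lambda^{s+1/2}$, and choose $r$ and $r'$ close to $s+\kappa$ and $s+1/2$. This proves (ii). ∎

**Theorem 2.11.** Let $m$ be a model. Let $\tilde\alpha,\tilde F,\tilde v,\tilde b,\tilde\Theta$ be any admissible parameters with $\tilde H:=s-\tilde\alpha\in(0,1)$. Suppose that one of the following holds:

(i) $\alpha>1/2$ and $\tilde\alpha>1/2$;

(ii) $\tilde\alpha=\alpha>1/4$, and $\tilde F-F$ is affine;

(iii) $\tilde\alpha=\alpha$, and $\tilde F-F$ is constant;

(iv) $F$ and $\tilde F$ are both affine.

Then there is a spectral density $\tilde f$, satisfying (2.2) with index $\tilde H$, for which $P_m$ and $P_{\tilde m}$ are equivalent.

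*Proof.* In each case we take $\mathcal L\tilde g=\mathsf T\,\mathcal Lg$. The factor $\mathsf T$ will be analytic, with $|\mathsf T(z)|\asymp|1+z|^{\tilde\alpha-\alpha}$ on $\operatorname{Re}z\ge0$. Such a factor is outer. Hence $\tilde g$ is the canonical kernel of $\tilde f=|\mathsf T(i\omega)|^2f$, and $\tilde f$ satisfies (2.2).

Write $\equiv$ for equality modulo $\mathcal X^{s+1}$. By (2.1) and Lemma 2.3,
$$q\equiv I^{\tilde\alpha}\tilde F(V)-I^\alpha F(V)+I^{\tilde\alpha}\tilde\xi-I^\alpha\xi,\qquad I^\alpha\xi\equiv J^\alpha\xi,\qquad V-J^\alpha\xi\in\mathcal X^{s+\alpha}.\tag{2.15}$$
The same relations hold with the two models exchanged. We verify the hypothesis of Lemma 2.10(i) in both directions.

In case (i), take $\mathsf T=(M+z)^{\tilde\alpha-\alpha}$. Then $J^{\tilde\alpha}\tilde\xi=J^\alpha\xi$, so $q\in\mathcal X^{s+\min(\alpha,\tilde\alpha)}$. The reverse direction is symmetric.

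In cases (ii) and (iii), let $d$ be the constant $\tilde A-A$. Take $\mathsf T=1-d(M+z)^{-\alpha}$ with $M^\alpha\ge2|d|$. Then $\tilde\xi=\xi-dJ^\alpha\xi$, and
$$q\equiv d\,I^\alpha(V-J^\alpha\xi).$$
By (2.15), the right side belongs to $\mathcal X^{s+2\alpha}$. The reverse defect is $\equiv-d\,I^\alpha(\tilde V-J^\alpha\xi)$. This has the same regularity, because
$$\tilde V-J^\alpha\xi=(\tilde V-J^\alpha\tilde\xi)-dJ^\alpha J^\alpha\xi\in\mathcal X^{s+\alpha}.$$
The lemma therefore applies if $2\alpha>1/2$ or $d=0$.

In case (iv), $A$ and $\tilde A$ are constants. For large $M$, take
$$\mathsf T(z)=\frac{(M+z)^{\tilde\alpha}-\tilde A}{(M+z)^\alpha-A}.$$
Let $X$ be the stationary process obtained by filtering $\xi$ with $((M+z)^\alpha-A)^{-1}$. Then $X=J^\alpha(AX+\xi)=J^{\tilde\alpha}(\tilde AX+\tilde\xi)$. Lemma 2.3(iii) gives $V-X\equiv AI^\alpha(V-X)$, and iteration gives $V-X\equiv0$. Thus $q\equiv\tilde AI^{\tilde\alpha}(V-X)-(V-X)\equiv0$. The reverse direction is again symmetric. ∎

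**Theorem 2.12.** Let $m$ be any model with $\alpha<1/2$, and let $\epsilon>0$. For each of the following choices there is a bounded sequence of models $m_n$, defined for large $n$ and having the same $s$ as $m$, such that $\|P^n_{m_n}-P^n_m\|_{TV}\to0$:

(i) $\alpha_n=\alpha-n^{-r_1-\epsilon}$ and $A_n=A$;

(ii) $\alpha_n=\alpha$ and $A_n(x)=A(x)+n^{-r_1-\epsilon}\sin x$;

(iii) $\alpha_n=\alpha$ and $A_n=A+n^{-r_2-\epsilon}$, provided that $\alpha<1/4$.

Suppose also that $m$ is as in Theorem 2.9, and that $K_j\ge\|A^{(j)}\|_\infty+1$ for all $j$. Then no estimator achieves, along all sequences allowed there, an exponent larger than $r_1$ for either term of (2.6). If $\alpha<1/4$, none achieves an exponent larger than $r_2$ in (2.7).

*Proof.* Keep $v,b,\Theta$ unchanged, take $M=1$, and let $\delta$ be the size of the perturbation. Note that $\tilde\varrho-\varrho=e^{-\Theta t}(\xi(0)-\tilde\xi(0))$.

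For (i), take $\tilde F=F$ and $\tilde\xi=J^\delta\xi$. Since $|(1+i\omega)^{-\delta}-1|\le\delta|\log(1+i\omega)|$, we have $\tilde\xi(0)-\xi(0)=\mathcal O(\delta)$. The defect is
$$q=(I^{\alpha-\delta}-I^\alpha)(F(V)+\varrho)+I^{\alpha-\delta}(J^\delta\xi-I^\delta\xi)+I^{\alpha-\delta}(\tilde\varrho-\varrho).$$
By Lemma 2.3, for each $\kappa<\alpha$ it belongs to $\delta\mathcal X^{s+\kappa}$ once $n$ is large.

For (ii), take $\tilde F=F-\delta\cos$ and $\tilde\xi=\xi$. Then $q=-\delta I^\alpha\cos V\in\delta\mathcal X^{s+\alpha}$.

For (iii), take $\tilde F(x)=F(x)+\delta x$ and $\tilde\xi=\xi-\delta J^\alpha\xi$. By (2.15),
$$q=\delta I^\alpha\big(V-J^\alpha\xi+e^{-\Theta t}J^\alpha\xi(0)\big)\in\delta\mathcal X^{s+2\alpha}.$$

Since $\lambda_n^{1/2-\alpha}=n^{r_1}$ and $\lambda_n^{1/2-2\alpha}=n^{r_2}$, Lemma 2.10(ii) gives the convergence in all three cases.

For the last assertion, note that these sequences and the constant sequence $m$ are allowed in Theorem 2.9. For small $\epsilon$, an estimator with a larger exponent would have error $o_P(\delta)$ under both $m$ and $m_n$. It would then yield a consistent test between them, which is impossible. In cases (ii) and (iii), the test evaluates the estimator on the middle third of $\hat V(Q_0)$. By Steps 2 and 3 of the proof of Theorem 2.9, this interval lies in $\mathcal V$ with probability tending to one, and its length is bounded below in probability. ∎

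## 3. Illustrations

### 3.1. A neuron with a persistent sodium current

Let $G$ be a fractional Brownian motion with Hurst index $H$, as in the simulations of [12]. Then $f(\omega)$ is a multiple of $|\omega|^{1-2H}/(\Theta^2+\omega^2)$, so (2.2) holds. The observer is not told that $f$ has this form. Take
$$F(x)=-g_L(x-E_L)+\frac{g_N(E_N-x)}{1+e^{-(x-x_0)/k}},\qquad g_N,k>0.$$
This function has bounded derivatives. It is analytic and not affine, hence nowhere affine.

Suppose that $\alpha\le1/2$. Theorem 2.6 gives $\alpha$, $H$, and $F''$ on an interval. By analyticity it gives $F''$ everywhere. The sodium current is the only second antiderivative of $F''$ that vanishes at $-\infty$. Thus an arbitrarily short exact recording determines the entire sodium current.

By Theorems 2.6 and 2.11, the leak conductance $g_L$ is determined if and only if $\alpha\le1/4$. The reversal potential $E_L$ is never determined. If the sodium channels are blocked, so that $g_N=0$, then neither $\alpha$ nor $g_L$ is determined. The latter case is the linear model of [12]. Under an unknown input spectrum and on a bounded horizon, the use of the initial transient in that paper is therefore unavoidable.

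### 3.2. Size of the exponents

For Brownian $G$, that is $H=1/2$, Theorems 2.9 and 2.12 give the following optimal exponents.

| $\alpha$ | $r_1$ (order and nonlinearity) | $r_2$ (leak) |
|---|---|---|
| $0.1$ | $2/11$ | $3/22$ |
| $0.2$ | $1/8$ | $1/24$ |
| $0.4$ | $1/28$ | not identifiable |

Estimation becomes easier as the order decreases. The rates are nevertheless slow, and Theorem 2.12 shows that no other method avoids this.

## 4. Conclusions

For Gaussian inputs satisfying (2.2), a nowhere affine current–voltage curve separates membrane memory from input memory on a bounded window exactly when $\alpha\le1/2$. The leak requires the stronger condition $\alpha\le1/4$. These statements include the critical orders and hold for every $H\in(0,1)$. In particular they cover the regime $H\le\alpha$, which the theorems of [12] exclude.

The quantitative results are narrower. The optimal exponents are established for $\alpha<1/2<H+\alpha$, and we have not determined the rates more precisely than up to arbitrarily small powers of $n$. For $H+\alpha\le1/2$ we have identification and lower bounds, but no matching estimator. We give no rate for the order at $\alpha=1/2$, or for the leak at $\alpha=1/4$. The model also has no reset mechanism. It would be of interest to know how resets, or non-Gaussian synaptic input, change the two thresholds.
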